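\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Moving horizon estimation for linear systems with binary sensors: a short proof of the error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short proof of the stability theorem of Battistelli, Chisci and Gherardini for \textit{Moving Horizon Estimation} (MHE) with binary measurements and a piecewise quadratic cost. The hypotheses are theirs: linear dynamics, bounded signals, uniform observability at the switching instants, and a convex constraint set containing the true states. The estimator is viewed as an orthogonal projection onto the set of initial states and noises that explain the data. The recursive error bound, finite when the constraint set is bounded, then follows from a comparison of signs and the Cauchy--Schwarz inequality. For horizons of length at least two, the contraction factor is no larger than the original one, and neither is the offset if the prior weight has least eigenvalue at most one. A scalar example shows that the originally printed constants require a normalization of the weights.
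\end{abstract}

\section{Introduction}

A binary sensor reports only on which side of a threshold a signal lies. Such devices are cheap and need little bandwidth, but their discontinuous characteristic makes state estimation hard to analyze. Observability from binary outputs was studied for continuous-time systems in \cite{WXY,WLY}. For discrete-time systems with bounded noises, Battistelli, Chisci and Gherardini \cite{BCG} introduced a \textit{moving horizon estimation} (MHE) scheme that penalizes each estimated output lying on the wrong side of its threshold; see also \cite{thesis}. Related work includes a probabilistic MHE scheme \cite{MAP} and set-membership estimation with adaptive thresholds \cite{CGV}.

The main result of \cite{BCG}, its Theorem 1, is a recursive bound on the estimation error.\footnote{All statements, numbers and constants quoted from \cite{BCG} refer to the arXiv version.} The proof given there, the only one known to the author, bounds the optimal cost from above and from below, in the manner of \cite{ABB}. Most of the work is in the lower bound. Pairs of one-sided penalties are converted into two-sided ones by a Lipschitz estimate, and each threshold is replaced by an interpolated true output. Three families of remainders result, two of which are controlled by invoking the upper bound again.

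The present paper dispenses with that lower bound. Once the measurement noises are counted among the unknowns, the cost is a squared Euclidean distance and the estimator is a projection onto a convex set. A single inequality then controls the estimation error and all the estimated noises together. Moreover, the true and the estimated outputs now cross each threshold in the same step, so they can be compared with each other directly. The Lipschitz estimate, the interpolation and the remainders all disappear.

The ingredients have known origins. That the signals consistent with quantized data form a convex set, so that projection improves an estimate, is the principle of consistent reconstruction of Thao and Vetterli \cite{TV}. Writing a one-sided penalty through a slack variable is standard, for instance in \cite{CV}. Inequalities of projection type underlie the proximity MHE of Gharbi, Gharesifard and Ebenbauer \cite{GGE}, which treats linear measurements and inherits stability from a Luenberger observer. The use of switching instants as approximate linear measurements is taken from \cite{BCG,WLY}.

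The contributions are the following.
\begin{itemize}
\item A self-contained three-step proof of \cite[Theorem 1]{BCG}, under the same hypotheses and with explicit constants valid for every horizon and all positive definite weights.
\item A comparison with the constants printed in \cite{BCG}, which are defined for horizons $N\ge2$. They follow from the new ones when the prior weight is normalized to have least eigenvalue one, and they can fail without this normalization.
\end{itemize}

Sections II and III recall the system and the estimator. Section IV states the theorem and compares the constants. Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

\section{Problem formulation and preliminary considerations}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|v\|_S^2=v'Sv$, and $\col(\cdot)$ stacks its arguments. The extreme eigenvalues of a symmetric matrix $S$ are $\lmin(S)$ and $\lmax(S)$. For a set $\Psi$, let $\rho_\Psi=\sup_{v\in\Psi}\|v\|$.

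Consider, for $t=0,1,\ldots$ and $i=1,\ldots,p$, the system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t^i=C^ix_t+v_t^i,\qquad
y_t^i=\begin{cases}+1,& z_t^i\ge\tau^i,\\ -1,& z_t^i<\tau^i.\end{cases}
\end{equation}
The state $x_t\in\mathbb R^n$ is to be estimated from the inputs $u_t$ and the binary outputs $y_t^i$. The thresholds $\tau^i$ are known, whereas the disturbance $w_t$ and the noises $v_t^i$ are not.

\medskip
\noindent\textbf{A1}\quad There are compact sets $X,U,W,V^i$ such that $x_t\in X$, $u_t\in U$, $w_t\in W$ and $v_t^i\in V^i$ for all $t$ and $i$.
\medskip

The only property of the sensors needed below is that $y_t^i(z_t^i-\tau^i)\ge0$.

\section{Moving horizon estimation for binary sensors}

Fix a horizon $N\ge1$, positive definite matrices $P,Q$, positive scalars $R^i$, and a convex set $\mathcal X\supseteq X$. Given a prediction $\overline x_{t-N}$, the piecewise quadratic cost of \cite{BCG} is
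\begin{equation}\label{cost}
\begin{split}
J_t^B={}&\|\hat x_{t-N|t}-\overline x_{t-N}\|_P^2
+\sum_{k=t-N}^{t-1}\|\hat x_{k+1|t}-A\hat x_{k|t}-Bu_k\|_Q^2\\
&+\sum_{i=1}^p\sum_{k=t-N}^{t}R^i\max\{0,\;y_k^i(\tau^i-C^i\hat x_{k|t})\}^2 .
\end{split}
\end{equation}
At each time $t\ge N$ the estimator solves the following problem.

\medskip
\noindent\textbf{Problem $E_t^B$:} Minimize (\ref{cost}) over $\hat x_{t-N|t},\ldots,\hat x_{t|t}\in\mathcal X$.
\medskip

The minimizer is denoted by $\hat x^\circ_{t-N|t},\ldots,\hat x^\circ_{t|t}$. As in \cite{BCG}, it is taken to exist, which is automatic if $\mathcal X$ is closed. Starting from an arbitrary $\overline x_0$, the prediction is updated by
\begin{equation}\label{pred}
\overline x_{t-N+1}=A\hat x^\circ_{t-N|t}+Bu_{t-N}.
\end{equation}

\section{Stability analysis}

The switching instants of sensor $i$ in the current window, and the associated observability matrices, are
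\[
\mathfrak I_t^i=\{k:\ t-N\le k<t,\ y_k^i\ne y_{k+1}^i\},\qquad
\Theta_t^i=\col(C^iA^{k-t+N})_{k\in\mathfrak I_t^i},\qquad
\Theta_t=\col(\Theta_t^i)_{i=1}^p .
\]

\noindent\textbf{A2}\quad The matrix $\Theta_t$ has rank $n$ for every $t\ge N$.
\medskip

Let $D_t^i$ be the matrix that maps the disturbances in the window to their effect on sensor $i$ at its switching instants:
\[
D_t^i\col(w_j)_{j=t-N}^{t-1}=\col\Big(\sum_{j=t-N}^{k-1}C^iA^{k-1-j}w_j\Big)_{k\in\mathfrak I_t^i}.
\]
With empty matrices given norm zero, define
\[
\delta=\inf_{t\ge N}\lmin(\Theta_t'\Theta_t)^{1/2},\qquad
\overline\phi=\sup_{i,\ t\ge N}\|D_t^i\|,\qquad
L=\max\{\|C^i\|:\ \mathfrak I_t^i\ne\emptyset\text{ for some }t>N\}.
\]
A window admits finitely many switching patterns, so $\overline\phi<\infty$ and, under A2, $\delta>0$. Finally, let $\underline R=\min_iR^i$, $\overline R=\max_iR^i$, $\overline C=\max_i\|C^i\|$, $\overline\rho_V=\max_i\rho_{V^i}$ and $\kappa=\lmax(P)/\lmin(P)$.

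\begin{theorem}\label{main}
Suppose that A1 and A2 hold and that $\mathcal X\supseteq X$ is convex. The error $e_{t-N}=x_{t-N}-\hat x^\circ_{t-N|t}$ of the estimator defined by Problem $E_t^B$ and (\ref{pred}) satisfies
\begin{equation}\label{rec}
\|e_{t-N}\|_P^2\le a_1\|e_{t-N-1}\|_P^2+a_2,\qquad t>N,
\end{equation}
where
\begin{equation}\label{a}
a_1=\frac{b_1\|A\|^2}{b_2},\qquad
a_2=\frac{c_1\|A-I\|^2\rho_{\mathcal X}^2+c_2\|B\|^2\rho_U^2+c_3\rho_W^2+c_4\overline\rho_V^2}{b_2}
\end{equation}
and
\begin{equation}\label{const}
\begin{gathered}
b_0=2+\frac{p\underline R\,(L^2+\overline\phi^2)}{\lmin(Q)},\qquad
b_1=\kappa b_0,\qquad
b_2=\frac{b_0}{2}+\frac{\delta^2\underline R}{4\lmax(P)},\\
c_1=c_2=2pN\underline RL^2,\qquad
c_3=c_1+b_0\Big(\lmax(P)+\frac N2\lmax(Q)\Big),\qquad
c_4=2pN\underline R+\frac{b_0}{2}\,p(N+1)\overline R .
\end{gathered}
\end{equation}
If $a_1<1$, then
\begin{equation}\label{lim}
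\lmin(P)^{1/2}\limsup_{t\to\infty}\|e_{t-N}\|\le\limsup_{t\to\infty}\|e_{t-N}\|_P\le\Big(\frac{a_2}{1-a_1}\Big)^{1/2}.
\end{equation}
\end{theorem}

For unbounded $\mathcal X$ the offset $a_2$ is infinite, as in \cite{BCG}, unless $A=I$, in which case $\|A-I\|\rho_{\mathcal X}$ is read as zero. The condition $a_1<1$ can always be met: replacing $P$ by $\varepsilon P$ leaves $b_1$ unchanged, while $b_2\to\infty$ as $\varepsilon\to0$. In \cite{BCG} the recursion is also written for $t=N$, where $e_{-1}$ is undefined. If it is defined so that $x_0-\overline x_0\in Ae_{-1}+W$, the proof covers that instant too, with $\overline C$ in place of $L$.

The statement in \cite{BCG} asserts (\ref{rec})--(\ref{a}) with $b_1,b_2$ replaced by
\begin{equation}\label{star}
b_1^*=\kappa\Big[4+\frac{d_1}{\lmin(Q)}(d_2+\overline R)\Big],\qquad
b_2^*=\frac12+\frac{\delta^2\underline R}{4\lmax(P)},
\end{equation}
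for suitable constants $d_1,d_2,c_1,\ldots,c_4$. When $a_1<1$, it also bounds the upper limit of the unweighted norm $\|e_{t-N}\|$ by $(a_2/(1-a_1))^{1/2}$. Theorem \ref{main} yields exactly this form, for every $N$ and all weights. Indeed, $b_2\ge b_2^*$, and the choice $d_1=p(L^2+\overline\phi^2)$, $d_2=0$ gives $b_1\le b_1^*$. It then suffices to multiply the $c_j$ in (\ref{const}) by $\max\{1,1/\lmin(P)\}$.

The particular values printed in the proof in \cite{BCG} are
\begin{equation}\label{printed}
\begin{gathered}
d_1=2p\overline\phi^2,\qquad d_2=3\overline C^2/\overline\phi^{2},\qquad
c_1^*=c_2^*=p(N+1)(4\overline R+3)\overline C^2,\\
c_3^*=b_1^*+N\lmax(Q)\Big(\frac{b_1^*}{2\lmax(P)}-1\Big)+p\overline R\big[4(N+1)\overline C^2+\overline\phi^2\big],\\
c_4^*=p(N+1)\overline R\Big(\frac{b_1^*}{2\lmax(P)}-1\Big)+p\overline R(4N+5).
\end{gathered}
\end{equation}
They presuppose $N\ge2$, since $\overline\phi=0$ for $N=1$. Let $a_1^*,a_2^*$ be given by (\ref{a}) with the constants (\ref{star})--(\ref{printed}).

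\begin{proposition}\label{comp}
Under the hypotheses of Theorem \ref{main}, let $N\ge2$. Then $a_1\le a_1^*$. If $\lmin(P)\le1$, then also $a_2\le a_2^*$.
\end{proposition}

Hence the recursion holds with the printed constants when $\lmin(P)\le1$, and so does the unweighted asymptotic bound when $\lmin(P)=1$. This normalization excludes no estimator, because a common factor in $P$, $Q$ and the $R^i$ does not affect the estimates. Example 1 shows that neither restriction can simply be dropped.

\begin{remark}
Theorem \ref{main} remains valid if further convex constraints, satisfied by the true trajectory, are added to Problem $E_t^B$. They only shrink the convex set $K$ in the proof.
\end{remark}

\section{Examples}

The following examples delimit the theorem and are not used in its proof. In both, $n=p=1$, $C^1=1$, $\tau^1=0$, $R^1=1$, $N=2$, $w_t=0$, $V^1=\{0\}$, $x_t=(-1)^t$ and $\overline x_0=2$. The output switches at every step, so A2 holds.

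\subsection*{Example 1}

Let $A=-1$, $B=0$ and $\mathcal X=[-2,2]$, so that $\delta^2=2$ and $\overline\phi=1$. The trajectory $2x_k$ has zero cost in every window. It is therefore the estimate, and $|e_t|=1$ for all $t$, whatever the weights.

For $W=\{0\}$, $Q=1$ and $P=10^{-3}$, one finds $a_1^*=24/1001$ and $a_2^*/(1-a_1^*)=672/977<1$. Thus, with the printed constants, the asymptotic bound fails in the unweighted norm.

For $W=[-2,2]$, $Q=100$ and $P=10$, one finds $b_1^*=4.08$, $c_1^*=21$ and $c_3^*=-142.12$. Then
\[
b_2^*\big(a_1^*\|e_t\|_P^2+a_2^*\big)=40.8+336-568.48<0,
\]
so the recursion itself fails with the printed constants.

\subsection*{Example 2}

Let $A=-2$, $B=1$, $u_t=(-1)^t$ and $\mathcal X=\mathbb R$. The trajectory $(-1)^k(1+2^k)$ has zero cost in every window, so $|e_t|=2^t$ for all weights. Consequently $\rho_{\mathcal X}$ cannot be replaced by $\rho_X$ in (\ref{a}). In particular, A1 and A2 alone do not ensure the stability without constraints indicated in \cite[Remark 4]{BCG}.

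\section{Conclusions}

The piecewise quadratic estimator of \cite{BCG} is a projection onto the set of initial states and noises consistent with the binary data. Under the original hypotheses, its error bound follows from the projection inequality and the signs of the outputs at the switching instants. The same argument gives explicit constants for every horizon and every choice of weights.

\appendix[Proofs]

\noindent{\em Proof of Theorem \ref{main}:}
Fix $t>N$, relabel time so that the window is $\{0,\ldots,N\}$, and omit the subscript $t$. Write $\hat x_k$ for the optimal estimates, $\overline x$ for the prediction, $e=x_0-\hat x_0$ for the current error and $e^-$ for the previous one. Noise symbols without indices denote vectors stacked over the window and the sensors.

\medskip
\noindent\textit{-- Step 1: the estimator is a projection.}
Call a triple $(\xi_0,\omega,\nu)$ of an initial state, disturbances and measurement noises \emph{consistent} if its trajectory $\xi_{k+1}=A\xi_k+Bu_k+\omega_k$ satisfies
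\begin{equation}\label{cons}
\xi_k\in\mathcal X,\qquad y_k^i\,(C^i\xi_k+\nu_k^i-\tau^i)\ge0\qquad(0\le k\le N,\ 1\le i\le p).
\end{equation}
The consistent triples form a convex set $K$, which contains the true triple $\theta=(x_0,w,v)$. Give the triples the inner product whose norm is
\[
\|(\xi_0,\omega,\nu)\|_\star^2=\|\xi_0\|_P^2+\sum_{k}\|\omega_k\|_Q^2+\sum_{i,k}R^i(\nu_k^i)^2 .
\]
For a given trajectory, the least $|\nu_k^i|$ allowed by (\ref{cons}) is $\max\{0,y_k^i(\tau^i-C^i\xi_k)\}$. So the cost (\ref{cost}) is the squared distance from $\overline\theta=(\overline x,0,0)$, minimized over $\nu$. The optimal trajectory, with its disturbances $\hat w$ and its least noises $\hat v$, thus gives the point $\hat\theta=(\hat x_0,\hat w,\hat v)$ of $K$ nearest to $\overline\theta$.

The segment from $\hat\theta$ to $\theta$ lies in $K$, so $\langle\theta-\hat\theta,\hat\theta-\overline\theta\rangle_\star\ge0$. That is,
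\[
\|\theta-\hat\theta\|_\star^2+\|\hat\theta-\overline\theta\|_\star^2\le M:=\|\theta-\overline\theta\|_\star^2 .
\]
Discarding nonnegative terms on the left,
\begin{equation}\label{proj}
\lmin(Q)\|\hat w\|^2+\underline R\,\|\hat v\|^2+\lmin(Q)\|w-\hat w\|^2\le M-\|e\|_P^2 .
\end{equation}

\medskip
\noindent\textit{-- Step 2: the two outputs switch together.}
Let $k\in\mathfrak I^i$ and put $\hat z_j^i=C^i\hat x_j+\hat v_j^i$. By (\ref{cons}), the threshold weakly separates $z_k^i,\hat z_k^i$ from $z_{k+1}^i,\hat z_{k+1}^i$. Hence $0$ lies between $z_k^i-\hat z_{k+1}^i$ and $z_{k+1}^i-\hat z_k^i$. Equivalently, $C^i(x_k-\hat x_k)$ lies between
\[
C^i(\hat x_{k+1}-\hat x_k)+\hat v_{k+1}^i-v_k^i
\qquad\text{and}\qquad
-C^i(x_{k+1}-x_k)+\hat v_k^i-v_{k+1}^i .
\]
Both trajectories stay in $\mathcal X$, and their increments have the form $(A-I)\xi_k+Bu_k+\omega_k$. Therefore
\begin{equation}\label{switch}
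|C^i(x_k-\hat x_k)|\le g+L\|\hat w_k\|+\max\{|\hat v_k^i|,|\hat v_{k+1}^i|\},
\end{equation}
where $g=L\|A-I\|\rho_{\mathcal X}+L\|B\|\rho_U+L\rho_W+\overline\rho_V$.

\medskip
\noindent\textit{-- Step 3: observability.}
Subtracting the two state equations gives
\[
\Theta^ie=\col\big(C^i(x_k-\hat x_k)\big)_{k\in\mathfrak I^i}-D^i(w-\hat w).
\]
There are at most $pN$ inequalities (\ref{switch}). Each $\hat w_k$ occurs in at most $p$ of them, and each $\hat v_k^i$ in at most two. The triangle inequality, followed by Cauchy--Schwarz and (\ref{proj}), yields
\begin{align*}
\delta\|e\|\le\|\Theta e\|
&\le\sqrt{pN}\,g+\sqrt p\,L\|\hat w\|+\sqrt2\,\|\hat v\|+\sqrt p\,\overline\phi\,\|w-\hat w\|\\
&\le\sqrt{pN}\,g+\big[(b_0/\underline R)\,(M-\|e\|_P^2)\big]^{1/2}.
\end{align*}
Square this using $(r+s)^2\le2r^2+2s^2$, multiply by $\underline R/4$, and use $\|e\|^2\ge\|e\|_P^2/\lmax(P)$. The result is
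\begin{equation}\label{last}
b_2\|e\|_P^2\le\tfrac12 b_0M+\tfrac12pN\underline R\,g^2 .
\end{equation}
By (\ref{pred}), $x_0-\overline x=Ae^-+w_{-1}$, so
\[
M\le2\kappa\|A\|^2\|e^-\|_P^2+\big(2\lmax(P)+N\lmax(Q)\big)\rho_W^2+p(N+1)\overline R\,\overline\rho_V^2 .
\]
Also, $g^2$ is at most four times the sum of the squares of its four terms. Inserting these two bounds in (\ref{last}) gives (\ref{rec})--(\ref{const}). If $a_1<1$, iterating (\ref{rec}) gives (\ref{lim}). \hfill$\square$

\bigskip
\noindent{\em Proof of Proposition \ref{comp}:}
A sensor $i$ that enters the definition of $L$ switches at some instant $k\ge1$. Since $N\ge2$, this instant belongs to $\mathfrak I^i_{k-1+N}$, and the corresponding row of $D^i_{k-1+N}$ is $[\,C^i\ 0\ \cdots\ 0\,]$. Thus $L\le\overline\phi$, and
\[
b_0+2\le4+2p\overline R\,\overline\phi^2/\lmin(Q)\le b_1^*/\kappa .
\]
So $b_1\le b_1^*$, which together with $b_2\ge b_2^*$ gives $a_1\le a_1^*$.

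If $\lmin(P)\le1$, then $\kappa\ge\lmax(P)$, and the same display shows that $b_0\lmax(P)\le b_1^*$ and $b_0/2\le b_1^*/(2\lmax(P))-1$. Since $L\le\overline C$ and $\underline R\le\overline R$, comparing (\ref{const}) with (\ref{printed}) term by term gives $c_j\le c_j^*$ for $j=1,\ldots,4$. Hence $a_2\le a_2^*$. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{WXY}
Wang, L.Y., Xu, G. and Yin, G.G.
\newblock State reconstruction for linear time-invariant systems with binary-valued output observations.
\newblock {\em Systems and Control Letters}, vol. 57, pp. 958--963, 2008.

\bibitem{WLY}
Wang, L.Y., Li, C., Yin, G.G., Guo, L. and Xu, C.-Z.
\newblock State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations.
\newblock {\em IEEE Trans. on Automatic Control}, vol. 56, pp. 2639--2654, 2011.

\bibitem{BCG}
Battistelli, G., Chisci, L. and Gherardini, S.
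\newblock Moving horizon estimation for discrete-time linear systems with binary sensors: algorithms and stability results.
\newblock {\em Automatica}, vol. 85, pp. 374--385, 2017; arXiv:1604.00217.

\bibitem{thesis}
Gherardini, S.
\newblock Noise as a resource.
\newblock arXiv:1805.01800, 2018.

\bibitem{MAP}
Battistelli, G., Chisci, L., Forti, N. and Gherardini, S.
\newblock MAP moving horizon state estimation with binary measurements.
\newblock {\em Proceedings American Control Conference}, pp. 5413--5418, 2016.

\bibitem{CGV}
Casini, M., Garulli, A. and Vicino, A.
\newblock Adaptive threshold selection for set membership state estimation with quantized measurements.
\newblock arXiv:2311.00611, 2023.

\bibitem{ABB}
Alessandri, A., Baglietto, M. and Battistelli, G.
\newblock Moving-horizon state estimation for nonlinear discrete-time systems: new stability results and approximation schemes.
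\newblock {\em Automatica}, vol. 44, pp. 1753--1765, 2008.

\bibitem{TV}
Thao, N.T. and Vetterli, M.
\newblock Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates.
\newblock {\em IEEE Trans. on Signal Processing}, vol. 42, pp. 519--531, 1994.

\bibitem{CV}
Cortes, C. and Vapnik, V.
\newblock Support-vector networks.
\newblock {\em Machine Learning}, vol. 20, pp. 273--297, 1995.

\bibitem{GGE}
Gharbi, M., Gharesifard, B. and Ebenbauer, C.
\newblock Anytime proximity moving horizon estimation: stability and regret.
\newblock arXiv:2006.14303, 2020.

\end{thebibliography}
\end{document}
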